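\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{C.\arabic{condition}}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\HT}{\hat t_{\mathrm{HT}}}
\newcommand{\IHT}{\hat t_{\mathrm{IHT}}}

\begin{document}

\begin{center}
{\Large\bf The Improved Horvitz-Thompson Estimator\\[4pt] as an Average of Trimmed Estimators}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Summary.}
The improved Horvitz-Thompson (IHT) estimator of Zong, Zhu and Zou raises the smallest inclusion probabilities to a common threshold. Their main theorem says that its mean squared error (MSE) is at most that of the Horvitz-Thompson (HT) estimator, exactly under Poisson sampling and asymptotically under general designs. We give a short proof. The IHT estimator is an average of estimators that simply discard a few rarely sampled units, and discarding a unit only deletes a row and a column of a covariance matrix. This gives one finite-sample inequality, valid for every design, which contains all parts of the theorem and determines the case of equality under Poisson sampling. We also prove the companion theorem on ratio estimators under fewer conditions.

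\bigskip
\noindent KEY WORDS: Horvitz-Thompson estimator; Jensen's inequality; Poisson sampling; Ratio estimator; Trimming.

\section{Introduction}

The estimator of \citet{HT} weights each sampled unit by the reciprocal of its inclusion probability. It is unbiased, but a few rarely sampled units can account for much of its variance. Two remedies are familiar. One may discard such units, which is called trimming \citep{CHIM,MW}, or cap their weights, as in truncated importance sampling \citep{Ion}. \citet{ZZZ} proposed a cap determined by the inclusion probabilities alone, and proved in their Theorem 3 that the resulting IHT estimator is no worse than the HT estimator, up to a negligible term that vanishes under Poisson sampling. \citet{ZTZ} later carried the method over to model-assisted estimation.

The original proof starts from the MSE formula of the IHT estimator. It compares the diagonal parts of the two MSEs by the Cauchy-Schwarz inequality, followed by factoring a rational function of the inclusion probability, the threshold and the number of modified units, and checking its sign. It then splits the off-diagonal part into three blocks and bounds them separately. This description, and the theorem numbers we quote, refer to the arXiv version, which contains the only proof we have examined.

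Our approach is to reduce capping to trimming. The capped estimator is the average of the trimmed estimators over all lower thresholds, so by convexity it is enough to treat a trimmed estimator, where the comparison is a matter of counting. The MSE formula of the IHT estimator, the factorization and the block decomposition all become unnecessary. The tools are classical: the averaging is the layer-cake representation \citep{LL}, and the fact that averaging out a randomization cannot increase a convex risk appears in \citet{HL}. From \citet{ZZZ} we keep the idea of bounding the squared bias by the Cauchy-Schwarz inequality and paying for it with the diagonal variance terms. What we add is the reduction, which we have not seen applied to this theorem.

Section \ref{sec:HT} introduces the trimmed estimators. Section \ref{sec:IHT} states the main theorem, and Section \ref{sec:ratio} treats ratio estimators. Section \ref{sec:ex} works out two examples and Section \ref{sec:end} closes the paper. The proofs are in the Appendix; that of the main theorem is Appendix \ref{app:main}.

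\section{HT estimator and its trimmed versions}\label{sec:HT}

Let $U=\{1,\dots,N\}$ be a population with real values $y_k$ and total $t_y=\sum_U y_k$. A random sample $s\subseteq U$ is drawn, and $I_k$ is the indicator of $k\in s$. Write $\pi_k=E(I_k)>0$, $\pi_{kl}=E(I_kI_l)$, and similarly for higher orders. Put $\Delta_{kl}=\pi_{kl}-\pi_k\pi_l$. The number $n=\sum_U\pi_k$ is the sample size, or its expectation when the size is random. Under Poisson sampling the $I_k$ are independent.

The variables $X_k=I_ky_k/\pi_k$ have means $y_k$ and covariances $c_{kl}=\Cov(X_k,X_l)$ given by
\begin{equation}\label{cov}
c_{kk}=\Big(\frac1{\pi_k}-1\Big)y_k^2,\qquad
c_{kl}=\frac{\Delta_{kl}}{\pi_k\pi_l}\,y_ky_l\quad(k\ne l).
\end{equation}
Set $\gamma=\max_{k\ne l}|c_{kl}|$. The HT estimator is $\HT=\sum_U X_k$. Discarding a fixed set $A\subseteq U$ gives the \emph{trimmed estimator} $\hat t_A=\sum_{k\notin A}X_k$. Since MSE is squared bias plus variance,
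\begin{equation}\label{mse}
\MSE(\HT)=\sum_{k,l\in U}c_{kl},\qquad
\MSE(\hat t_A)=\Big(\sum_{k\in A}y_k\Big)^2+\sum_{k,l\notin A}c_{kl}.
\end{equation}

\section{Improved HT estimator}\label{sec:IHT}

\begin{definition}[Zong, Zhu and Zou]\label{def}
Order the inclusion probabilities as $\pi_{(1)}\le\dots\le\pi_{(N)}$, and let $K\ge2$ be an integer for which $a=\pi_{(K)}$ satisfies $a\le 1/(K+1)$. The IHT estimator is
\[
\IHT=\sum_{k\in s}\frac{y_k}{\pi_k^*},\qquad \pi_k^*=\max(\pi_k,a).
\]
We write $U_2=\{k:\pi_k\le a\}$.
\end{definition}

\subsection{Properties of the IHT estimator}

Asymptotic statements concern a sequence of populations and designs with $N\to\infty$. We use the two conditions of \citet{ZZZ}, who take the first from \citet{BO}. The constants do not depend on $N$.

\begin{condition}\label{c1}
$\min_k\pi_k\ge\lambda>0$, $\min_{k,l}\pi_{kl}\ge\lambda^*>0$, and $\max_{k\ne l}|\Delta_{kl}|=O(n^{-1})$.
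\end{condition}

\begin{condition}\label{c2}
$\max_k|y_k|\le C$.
\end{condition}

Parts (i) and (ii) below contain the whole of their Theorem 3.

\begin{theorem}\label{main}
For every design and all values $y_k$,
\begin{equation}\label{key}
\MSE(\IHT)\le\MSE(\HT)-\sum_{k\in U_2}\Big(1-\frac{\pi_k}{a}\Big)y_k^2+2KN\gamma .
\end{equation}
In particular, the following statements hold.

\smallskip
\noindent{\rm(i)} Under Conditions \ref{c1}--\ref{c2},
\[
\MSE(N^{-1}\IHT)\le\MSE(N^{-1}\HT)+o(n^{-1}),
\]
and the remainder may be taken to be $O(n^{-1}N^{-1})$.

\smallskip
\noindent{\rm(ii)} Under Poisson sampling,
\[
\MSE(N^{-1}\IHT)\le\MSE(N^{-1}\HT).
\]
The inequality is strict if and only if $(\pi_k-a)y_k\ne0$ for some $k\in U_2$. In particular, it is strict if $(\pi_k-a)y_k\ne(\pi_l-a)y_l$ for some $k,l\in U_2$.
\end{theorem}

\noindent\textbf{Proof.} See Appendix \ref{app:main}.

\medskip
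Thus under Poisson sampling the IHT estimator is strictly better unless the two estimators coincide, and (\ref{key}) gives an explicit lower bound for the gain. The bound $\lambda^*$ in Condition \ref{c1} is never used.

\subsection{The role of $K$}

The assumption on $K$ enters (\ref{key}) through two facts. At most $K-1$ units have $\pi_k<a$, and for each of them the odds against selection, $1/\pi_k-1$, are at least $K$. Ties at the threshold, which can make $U_2$ contain more than $K$ units, therefore need no special treatment.

Condition \ref{c1} forces $K$ to be bounded, but (\ref{key}) also applies when $K$ grows and the smallest probabilities tend to zero. If Condition \ref{c2} holds and $\max_{k\ne l}|\Delta_{kl}|/(\pi_k\pi_l)=O(n^{-1})$, then $\gamma=O(n^{-1})$, and the remainder in (i) is $o(n^{-1})$ for every $K=o(N)$.

\section{Extension to the Ratio Estimator}\label{sec:ratio}

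\subsection{Improved ratio estimator}

Let $z_k>0$ be auxiliary values with known total $t_z$, and let $R=t_y/t_z$. For any variable $x$, write $\hat t_x$ and $\hat t_x^*$ for the HT and IHT estimators of its total. The classical and improved estimators of $R$ and $t_y$ are
\[
\hat R=\hat t_y/\hat t_z,\qquad \hat R^*=\hat t_y^*/\hat t_z^*,\qquad
\hat Y_R=t_z\hat R,\qquad \hat Y_R^*=t_z\hat R^*.
\]
All four are set to zero if the sample is empty.

\subsection{Properties of the improved ratio estimator}

\begin{condition}\label{c3}
Either the sample size is fixed, or there is a constant $L\ge0$ such that, for all distinct $i,j,k,l$,
\[
\pi_{ijkl}-4\pi_{ijk}\pi_l+6\pi_{ij}\pi_k\pi_l-3\pi_i\pi_j\pi_k\pi_l\le Ln^{-2}.
\]
\end{condition}

\begin{theorem}\label{ratio}
Suppose that Conditions \ref{c1}--\ref{c3} hold and that $b_1\le z_k\le b_2$ for all $k$, with positive constants $b_1,b_2$. Then
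\[
\MSE(\hat R^*)=\MSE(\hat R)+O(n^{-3/2})
\]
and
\[
\MSE(N^{-1}\hat Y_R^*)=\MSE(N^{-1}\hat Y_R)+O(n^{-3/2}).
\]
\end{theorem}

\noindent\textbf{Proof.} See Appendix \ref{app:ratio}.

\medskip
This implies Theorem 4 of \citet{ZZZ}, which gives the upper bounds with remainder $o(n^{-1})$. That theorem assumes the fourth-order bound above, a third-order bound, and convergence of $n/N$. Its proof linearizes both ratios and uses fourth moments of both estimators. We compare the two ratios directly. For a fixed sample size none of these three assumptions is needed, and for a random size the first serves only to make very small samples unlikely.

\section{Numerical Examples}\label{sec:ex}

\noindent\textbf{Example 1: The averaging}

Take Poisson sampling with $N=K=3$, probabilities $(1/12,1/6,1/4)$, and all $y_k=1$. Then
\[
\IHT=\tfrac13X_1+\tfrac23X_2+X_3=\tfrac13\big(\HT+\hat t_{\{1\}}+\hat t_{\{1,2\}}\big).
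\]
By (\ref{mse}), the three estimators on the right have MSEs $19$, $9$ and $7$. None exceeds $\MSE(\HT)=19$, so neither does the MSE of their average, whose exact value is $67/9$.

\medskip
\noindent\textbf{Example 2: The order of the remainder is best possible}

Let $N=2n\ge8$ and $M=N-2$. Select units $1$ and $2$ independently with probabilities $1/6$ and $1/3$. Complete the sample to size $n$ by simple random sampling from the other $M$ units, whose sampling fraction is then $f=(n-I_1-I_2)/M$. For $j\le2$ and distinct $k,l\ge3$, we have $\pi_k=E(f)>1/2$ and
\[
\Delta_{12}=0,\qquad \Delta_{jk}=-\frac{\Var(I_j)}{M},\qquad
\Delta_{kl}=\Var(f)-\frac{E\{f(1-f)\}}{M-1}.
\]
These are $O(n^{-1})$ and every pair can be sampled, so Condition \ref{c1} holds. Take $K=2$ and $y_k=\pi_k$. Then $\HT=n=t_y$ and $\IHT=n-I_1/2$, whence
\[
\MSE(N^{-1}\IHT)-\MSE(N^{-1}\HT)=\frac1{24N^2}=\frac1{48\,nN}.
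\]

\section{Concluding Remarks}\label{sec:end}

The threshold of Zong, Zhu and Zou works because, under Poisson sampling, any set of units strictly below it can be discarded without increasing the MSE. Capping inherits this property by convexity, and dependence between selections costs no more than the deleted covariances. The argument does not identify the threshold with the smallest MSE, which depends on the unknown values $y_k$.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Proof of Theorem \ref{main}}\label{app:main}

Let $\tau$ be uniform on $(0,a)$ and let $A=\{k:\pi_k<\tau\}$. Unit $k$ lies outside $A$ with probability $\min(1,\pi_k/a)=\pi_k/\pi_k^*$. Hence $\IHT=E_\tau(\hat t_A)$ for every fixed sample, and convexity of the square gives
\[
\MSE(\IHT)\le E_\tau\{\MSE(\hat t_A)\}.
\]
Fix $\tau$. Every $k\in A$ has $\pi_k<\pi_{(K)}\le1/(K+1)$, so $|A|\le K-1$ and $c_{kk}\ge Ky_k^2$ on $A$. In (\ref{mse}), trimming deletes these diagonal terms and at most $2KN$ off-diagonal ones. Therefore
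\[
\MSE(\hat t_A)-\MSE(\HT)
\le\Big(\sum_Ay_k\Big)^2-K\sum_Ay_k^2+2KN\gamma
\le-\sum_Ay_k^2+2KN\gamma,
\]
because $(\sum_Ay_k)^2\le|A|\sum_Ay_k^2$. A unit $k\in U_2$ lies in $A$ with probability $1-\pi_k/a$, so averaging over $\tau$ proves (\ref{key}).

(i) We have $K<1/a\le1/\lambda$, and $\gamma=O(n^{-1})$ by (\ref{cov}). Divide (\ref{key}) by $N^2$.

(ii) Here $\gamma=0$. If $(\pi_k-a)y_k\ne0$ for some $k\in U_2$, the sum in (\ref{key}) is positive. Otherwise $\IHT=\HT$. \hfill$\Box$

\subsection{Proof of Theorem \ref{ratio}}\label{app:ratio}

Note that $\lambda N\le n\le N$, and that $|R|$, $|\hat R|$ and $|\hat R^*|$ are at most $C/b_1$. Let $G$ be the event $|s|\ge n/2$. Its complement has probability zero for a fixed sample size, and probability $O(n^{-2})$ otherwise, by Appendix \ref{app:size}. So the complement contributes $O(n^{-2})$ to each MSE.

On $G$ we have $\hat t_z\ge b_1n/2$. With $v_k=y_k-Rz_k$, put
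\[
e=\hat R-R=\frac{\hat t_v}{\hat t_z},\qquad
\delta=\hat R^*-\hat R=\frac{(\hat t_y^*-\hat t_y)-\hat R^*(\hat t_z^*-\hat t_z)}{\hat t_z}.
\]
Thresholding changes fewer than $1/\lambda$ weights, each by at most $1/\lambda$. The numerator of $\delta$ is thus bounded, and $\delta=O(n^{-1})$ uniformly on $G$. The $v_k$ are bounded and have total zero, so (\ref{cov}) and (\ref{mse}), applied to $v$, give $E(\hat t_v^{\,2})=O(N+N^2/n)=O(n)$. Hence $E(|e|1_G)=O(n^{-1/2})$, and
\[
\MSE(\hat R^*)-\MSE(\hat R)=E\{(2e\delta+\delta^2)1_G\}+O(n^{-2})=O(n^{-3/2}).
\]
Multiplying by $(t_z/N)^2\le b_2^2$ gives the second assertion. \hfill$\Box$

\subsection{Discussion on Condition \ref{c3}}\label{app:size}

We show that Condition \ref{c1} and the second alternative of Condition \ref{c3} imply $P(|s|<n/2)=O(n^{-2})$. Put $\xi_k=I_k-\pi_k$ and $p_r=\sum_U\xi_k^r$, so that $p_1=|s|-n$ and $|p_r|\le N$. Let $Q$ be the sum of $\xi_i\xi_j\xi_k\xi_l$ over ordered quadruples of distinct units. Newton's identity for the fourth elementary symmetric polynomial gives
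\[
p_1^4=Q+6p_1^2p_2-3p_2^2-8p_1p_3+6p_4\le Q+6Np_1^2+14N^2.
\]
Expanding the products and relabelling the indices, as in the proof of Lemma 1 of \citet{ZZZ}, shows that $E(Q)$ is the sum over these quadruples of the expression in Condition \ref{c3}. Thus $E(Q)\le LN^4/n^2=O(n^2)$. Also $E(p_1^2)=\sum_{k,l}\Delta_{kl}=O(n)$ by Condition \ref{c1}. It follows that $E(p_1^4)=O(n^2)$, and Markov's inequality yields
\[
P(|s|<n/2)\le16\,n^{-4}E(p_1^4)=O(n^{-2}).
\]
\hfill$\Box$

\end{document}
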